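# The Price of Stability in Nonconvex-(Strongly)-Concave Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithmic stability is the standard route to dimension-free generalization bounds. We determine how far it can go in nonconvex-(strongly)-concave (NC-SC / NC-C) minimax optimization. The losses are smooth, Lipschitz and concave in the dual variable, the domains are bounded, and stationarity is measured by the Moreau envelope of the primal function.

First, the worst-case NC-C generalization error of an algorithm with $n$ samples and root-mean-square argument stability $\delta\le1$ is $\Theta(\delta^{1/2}+n^{-1/4})$. The previous bound was $O(\delta^{1/6}+n^{-1/8})$. Second, when $\epsilon\log^2(n/\epsilon)$ is small, every algorithm that finds $\epsilon$-stationary points of the population problem has $\delta^2=\tilde\Omega(\min\{\kappa,\epsilon^{-2}\}\,\epsilon^{-3}/n)$ in the worst case, where $\kappa\in[2,\infty]$ is the condition number. Running a first-order method on a random subsample matches this bound up to logarithms. Consequently, the best dimension-free NC-C rate that follows from this notion of stability is $\tilde\Theta(n^{-1/9})$, although $O(n^{-1/5})$ is achievable. Our lower bounds use exponentially large dimension.

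## 1 Introduction

We study the population minimax problem and its empirical version,

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y)=\mathbb E_{\xi\sim\mathcal D}f(x,y;\xi),\qquad \min_{x\in\mathcal X}\max_{y\in\mathcal Y}F_S(x,y)=\frac1n\sum_{i=1}^nf(x,y;\xi_i),$$

where $S=(\xi_1,\dots,\xi_n)$ is an i.i.d. sample. The loss is concave in $y$ and may be nonconvex in $x$. The aim is a nearly stationary point of the primal function $\Phi=\max_yF(\cdot,y)$, while the data only show $\Phi_S=\max_yF_S(\cdot,y)$. Writing $\Phi^{1/2}$ for the Moreau envelope, the error of an algorithm $\mathcal A$ splits as

$$\mathbb E\|\nabla\Phi^{1/2}(\mathcal A(S))\|\le\underbrace{\mathbb E\|\nabla\Phi_S^{1/2}(\mathcal A(S))\|}_{\text{optimization error}}+\underbrace{\mathbb E\|\nabla\Phi^{1/2}(\mathcal A(S))-\nabla\Phi_S^{1/2}(\mathcal A(S))\|}_{\text{generalization error}}.\tag{1}$$

Zhang, Hu, Zhang and He (2022) bounded the last term by uniform convergence, at a cost that grows with the dimension. To avoid that cost they turned to stability. They proved the NC-C bound $O(\delta^{1/6}+n^{-1/8})$ for $\delta$-stable algorithms and asked whether it can be improved.

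Such a bound helps only if a stable algorithm can also optimize. In convex minimization this is easy: adding $\epsilon\|x\|^2$ gives stability $O(1/(n\epsilon))$ in every dimension. The stable algorithms of Zhang et al. are less satisfying. They either have rapidly vanishing stepsizes or stop before reading most of the data. This leads to our question:

> *How stable can an algorithm be if it must find a stationary point, and what is the best guarantee that stability can then provide?*

### 1.1 Contributions

All results are under Assumption 1 and concern bounds that do not depend on the dimension.

- **The sharp link between stability and generalization.** Theorem 1 determines the worst-case generalization error of $\delta$-stable algorithms up to absolute constants.
- **The sharp trade-off between stability and accuracy.** Our main result, Theorem 2, lower bounds $\delta$ for every accurate algorithm, even one with unlimited computation and complete access to the sampled functions. Theorem 3 matches it up to logarithms. In the worst case, ignoring most of the data is an essentially optimal way to be stable.
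- **The limit of the stability argument.** Corollary 4 identifies the best rate obtainable from (1) through this stability notion. It is polynomially slower than the achievable rate.

| | NC-SC | NC-C |
|---|---|---|
| Generalization error at stability $\delta\le 1$ | $\Theta(\sqrt\kappa\,(\delta+n^{-1/2}))$ | $\Theta(\delta^{1/2}+n^{-1/4})$ |
| Least $\delta^2$ at population accuracy $\epsilon$ | $\tilde\Theta(\kappa\epsilon^{-3}/n)$ | $\tilde\Theta(\epsilon^{-5}/n)$ |
| Best rate through stability | $\tilde\Theta((\kappa^2/n)^{1/5})$ | $\tilde\Theta(n^{-1/9})$ |
| Achievable rate | $O((\kappa/n)^{1/3})$ | $O(n^{-1/5})$ |

*Table 1. An NC-SC entry applies when it is smaller than the NC-C entry. The second row assumes $\epsilon\log^2(n/\epsilon)\le c$ and $n\ge Cm(\epsilon)$, with $m(\epsilon)$ as in (2).*

### 1.2 Literature Review

**Stability-Based Generalization Bounds.** The modern theory begins with Bousquet and Elisseeff (2002). Shalev-Shwartz et al. (2010) used subsampling to make learners stable. Lei (2023) related stability to stationarity in minimization, obtained $O(\delta^{1/2}+n^{-1/2})$ for weakly convex losses, and introduced sampling-determined algorithms. His theorem does not cover $\Phi_S$, which is not a sample average. Farnia and Ozdaglar (2021) and Ozdaglar et al. (2022) treat function values in minimax problems. Trade-offs between stability and convergence have been studied for convex minimization (Chen et al., 2018; Attia and Koren, 2022).

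**Nonconvex Minimax Optimization.** Stochastic methods with dimension-free rates include SREDA (Luo et al., 2020) and SAPD+ (Zhang, Aybat and Gürbüzbalaban, 2022). Lower bounds appear in Arjevani et al. (2019) for minimization, and in Wu, Gu and Yang (2026) and Zhang, Wu and Yang (2026) for minimax problems. These bounds count gradient queries. They do not constrain the stability of an algorithm that sees whole functions.

**Fingerprinting.** Our main proof uses tracing (Dwork et al., 2015) with a Beta prior (Steinke and Ullman, 2017). Removing traced samples round by round comes from adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Attias et al. (2024) used tracing to prove memorization in convex learning. In these works the tracer knows the distribution. Ours is part of a public loss function and cannot use that knowledge, a difficulty related to those studied by Elder (2016) and Nissim et al. (2023). Indexing coordinates by exponentially many candidate answers is in the spirit of Feldman (2016).

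## 2 Problem Setting

**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $\log(n/\epsilon)$. We write $\odot$ for the entrywise product and $N_K(x)$ for the normal cone of $K$ at $x$. For a finite set $\Omega$, let $\mathbb B_+(\Omega)=\{u\in\mathbb R^\Omega:u\ge0,\ \|u\|\le1\}$. The dataset $S^{(i)}$ is $S$ with $\xi_i$ replaced by an independent copy.

**Assumption 1 (Main Settings).** Let $\mu\in[0,1/2]$.

- $\mathcal X$ and $\mathcal Y$ are compact convex subsets of Euclidean spaces, with nonempty interior and diameter at most $2$.
- For every $\xi$, the gradient $\nabla f(\cdot,\cdot;\xi)$ is $1$-Lipschitz and has norm at most $1$ on $\mathcal X\times\mathcal Y$.
- For every $x$ and $\xi$, the function $f(x,\cdot;\xi)$ is $\mu$-strongly concave.

This is the setting of Zhang, Hu, Zhang and He (2022) with normalized constants. We put $\kappa=1/\mu$, so NC-C is the case $\kappa=\infty$.

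**Performance Measurement.** The function $\Phi$ is $1$-weakly convex. Its Moreau envelope is $\Phi^{1/2}(x)=\min_{z\in\mathcal X}\{\Phi(z)+\|z-x\|^2\}$. If $\hat x$ is the minimizer, called the proximal point, then $\nabla\Phi^{1/2}(x)=2(x-\hat x)$ (Davis and Drusvyatskiy, 2019). We write

$$\mathcal G(x)=\|\nabla\Phi^{1/2}(x)\|,\qquad\mathcal G_S(x)=\|\nabla\Phi_S^{1/2}(x)\|,$$

and use these measures in both settings.

**Definition (Uniform Primal Argument Stability).** A randomized algorithm with output in $\mathcal X$ is *$\delta$-stable* if $\mathbb E_{\mathcal A}\|\mathcal A(S)-\mathcal A(S')\|^2\le\delta^2$ whenever $S$ and $S'$ differ in one entry.

This is the notion that Zhang et al. use for NC-C problems. Our bounds are expressed through

$$\bar\kappa=\min\{\kappa,\epsilon^{-2}\},\qquad m(\epsilon)=\bar\kappa\,\epsilon^{-3},\qquad \mathrm{gen}(\delta)=\min\{\sqrt\kappa\,b,\sqrt b\},\quad b=\delta+n^{-1/2}.\tag{2}$$

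## 3 Stability and Generalization

**Theorem 1 (Stability and Generalization).** Let $\mu\in[0,1/2]$, $n\ge1$ and $\delta\in[0,1]$.

(a) Under Assumption 1, every $\delta$-stable algorithm has generalization error at most $C\,\mathrm{gen}(\delta)$.

(b) There are a problem satisfying Assumption 1 and a deterministic $\delta$-stable algorithm whose generalization error is at least $c\,\mathrm{gen}(\delta)$.

**Proof Sketch.** The proximal point is part of the saddle point of a convex-concave problem. After regularizing and rescaling $y$, the saddle operator of each sample is strongly monotone and cocoercive. We compare the empirical saddle point with the population saddle points attached to the outputs $\mathcal A(S^{(i)})$. Cocoercivity absorbs the dependence of the output on each sample, and a second-moment computation controls the rest. The proof is in Appendix B.

## 4 Stability and Optimization

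### 4.1 A Lower Bound for All Algorithms

**Theorem 2 (Price of Stability).** Let $\mu\in[0,1/2]$, $n\ge1$ and $\epsilon\in(0,1/2]$. Put $\Lambda=\log(n/\epsilon)$ and suppose $\epsilon\Lambda^2\le c$. There is a loss on a finite sample space, satisfying Assumption 1, for which every $\delta$-stable algorithm $\mathcal A$ obeys the following.

(a) If $\mathbb E\,\mathcal G(\mathcal A(S))\le\epsilon$ for every distribution $\mathcal D$, then

$$\delta^2\ge\frac{c\,m(\epsilon)}{n\,\Lambda^{10}}.$$

(b) If $n\ge\bar\kappa^2\epsilon^{-5}$, the same conclusion holds when the hypothesis is $\mathbb E\,\mathcal G_S(\mathcal A(S))\le\epsilon$ for every $\mathcal D$.

The dimension of the instance is exponential in a polynomial of $n/\epsilon$. The bound scales as $\delta\approx n^{-1/2}$, in contrast with the $n^{-1}$ available in convex minimization. It also holds for smooth nonconvex minimization, with $m(\epsilon)$ of order $\epsilon^{-3}$ (Remark C.5).

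**Proof Sketch.**

**Step 1:** We build a tree of estimation problems of depth about $1/\epsilon$. Leaving a node requires a vector correlated with a hidden mean, together with a very precise report of that correlation. A single sample can check the report without knowing the mean. If the check fails, that sample carries no information farther down the branch.

**Step 2:** At most nodes, a correct report is contradicted by about $\bar\kappa/\epsilon^2$ training samples and by almost no fresh samples. Different nodes on a branch use up different samples. A correct leaf therefore identifies about $m(\epsilon)$ training samples.

**Step 3:** We build a smooth loss whose nearly stationary points put almost all their mass on correct leaves. Replacing a sample must move the mass that identifies it.

The proof is in Appendix C.

### 4.2 Optimality of Sampling-determined Algorithms

**Theorem 3 (A Matching Algorithm).** Under Assumption 1, for every $\epsilon\in(0,1]$ there is a first-order method that reads $T\le Cm(\epsilon)$ randomly chosen samples and is $2\sqrt{T/n}$-stable, with the following guarantees.

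(a) If it samples with replacement, then $\mathbb E_{\mathcal A}\mathcal G_S(\mathcal A(S))\le\epsilon$ for every $S$.

(b) If $n\ge T$ and it samples without replacement, then $\mathbb E\,\mathcal G(\mathcal A(S))\le\epsilon$ for every $\mathcal D$.

The method, analyzed in Appendix D, combines smoothed gradient descent ascent (Zhang, Xiao, Sun and Luo, 2020) with the STORM estimator (Cutkosky and Orabona, 2019). Recursive estimators for cocoercive operators were studied by Beznosikov and Gasnikov (2022). Concavity of every individual sample is used in the analysis.

### 4.3 Comparing Stability Bounds with Achievable Rates

By Theorem 1, the best bound on (1) that uses only the optimization error and $\delta$ has order $\mathbb E\,\mathcal G_S+\mathrm{gen}(\delta)$. We can now minimize this over all algorithms.

**Corollary 4 (Limit of the Stability Argument).** Let $r_n=\min\{(\kappa^2/n)^{1/5},n^{-1/9}\}$.

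(a) Under Assumption 1, there are a $\delta$ and a $\delta$-stable algorithm with $\mathbb E\,\mathcal G_S(\mathcal A(S))+\mathrm{gen}(\delta)\le Cr_n$ for every $\mathcal D$.

(b) For $n\ge C$, there is a loss satisfying Assumption 1 such that every $\delta$-stable algorithm has $\mathbb E\,\mathcal G_S(\mathcal A(S))+\mathrm{gen}(\delta)\ge c\,r_n/\log^2n$ for some $\mathcal D$.

In comparison, Theorem 3(b) gives population error $O(\min\{(\kappa/n)^{1/3},n^{-1/5}\})$. No choice of algorithm lets a bound based on $\delta$ alone recover that rate.

## 5 Conclusion and Future Directions

We determined what mean-square argument stability implies about generalization and, up to logarithms, how much of it an accurate algorithm can have. Three questions remain. We do not know whether Theorem 2 holds in polynomial dimension, whether its logarithms are necessary, or whether part (b) extends to smaller $n$.

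## Appendix A. Additional Definitions and Tools

Translate $\mathcal Y$ so that it contains $0$. Choose $\rho\in[0,1/2]$ with $\nu:=\mu+\rho>0$, and let $\tilde\Phi$ be the primal function of $F-\frac\rho2\|y\|^2$.

We have $0\le\Phi-\tilde\Phi\le2\rho$, and both proximal objectives are $1$-strongly convex. Adding their quadratic growth inequalities shows that the two proximal points are at squared distance at most $2\rho$. Hence

$$\|\nabla\Phi^{1/2}-\nabla\tilde\Phi^{1/2}\|\le2\sqrt{2\rho},\tag{3}$$

and likewise for $\Phi_S$. This is the regularization step of Zhang, Hu, Zhang and He (2022).

Use coordinates $w=(x,\sqrt\nu\,y)\in\mathcal W=\mathcal X\times\sqrt\nu\,\mathcal Y$, and define

$$\mathcal M(w;\xi)=\big(\nabla_xf+2x,\ (\rho y-\nabla_yf)/\sqrt\nu\big),\qquad D_\xi(w,w')=\langle\mathcal M(w;\xi)-\mathcal M(w';\xi),w-w'\rangle.$$

Let $\mathcal M(w)$ and $D(w,w')$ be their expectations, and put $\Gamma=10/\nu$.

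**Lemma A.1.** The variance of $\mathcal M(w;\xi)$ is at most $\Gamma$. For every $\xi$,

$$D_\xi(w,w')\ge\|w-w'\|^2,\qquad\|\mathcal M(w;\xi)-\mathcal M(w';\xi)\|^2\le\Gamma D_\xi(w,w').$$

The same inequalities hold for $\mathcal M$ and $D$.

*Proof.* The variance bound follows from $\|\nabla f\|\le1$. For the inequalities, mollification and continuity reduce the claim to interior points and twice differentiable $f$.

Average the Hessian of $f+\|x\|^2-\frac\rho2\|y\|^2$ along the segment between the two points. Its diagonal blocks are $P$ and $-Q$, and its off-diagonal block is $R$, where $I\preceq P\preceq3I$, $\nu I\preceq Q\preceq2I$ and $\|R\|\le1$. Then

$$D_\xi=\Delta x^\top P\Delta x+\Delta y^\top Q\Delta y\ge\|w-w'\|^2.$$

Moreover, $\|P\Delta x+R\Delta y\|^2\le6D_\xi/\nu$ and $\|Q\Delta y-R^\top\Delta x\|^2/\nu\le4D_\xi/\nu$. Add these two bounds. Jensen's inequality gives the population version. ∎

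For a center $z\in\mathcal X$, let $w(z)$ be the unique solution of $(2z,0)-\mathcal M(w)\in N_{\mathcal W}(w)$. Its first component $x(z)$ is the proximal point of $\tilde\Phi$ at $z$. Monotonicity of the normal cone gives $D(w(z),w(z'))\le2\|z-z'\|\,\|w(z)-w(z')\|$. Therefore

$$\|w(z)-w(z')\|^2\le D(w(z),w(z'))\le4\|z-z'\|^2.\tag{4}$$

## Appendix B. Proof of Theorem 1

**Part (a).** Let $z=\mathcal A(S)$ and $z^i=\mathcal A(S^{(i)})$. Let $z^{ij}$ be the output when both $\xi_i$ and $\xi_j$ are replaced. All runs use the same internal randomness. Put $w=w(z)$ and $w^i=w(z^i)$, and let $\hat w$ be the empirical counterpart of $w(z)$. Define the centered vector

$$g(z';\xi)=\mathcal M(w(z');\xi)-\mathcal M(w(z')).$$

The optimality conditions for $w$ and $\hat w$ give $\langle\frac1n\sum_i\mathcal M(\hat w;\xi_i)-\mathcal M(w),\hat w-w\rangle\le0$. Equivalently,

$$\frac1n\sum_i\langle\mathcal M(\hat w;\xi_i)-\mathcal M(w^i;\xi_i),\hat w-w\rangle\le-\langle E_1+E_2,\hat w-w\rangle,$$

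where $E_1=\frac1n\sum_ig(z^i;\xi_i)$ and $E_2=\frac1n\sum_i(\mathcal M(w^i)-\mathcal M(w))$.

Write $D_i=D_{\xi_i}(\hat w,w^i)$. By Lemma A.1, the $i$-th inner product on the left is at least

$$D_i-\sqrt{\Gamma D_i}\,\|w^i-w\|\ge\tfrac12D_i-\tfrac\Gamma2\|w^i-w\|^2\ge\tfrac14\|\hat w-w\|^2-\Gamma\|w^i-w\|^2.$$

It follows that

$$\tfrac18\|\hat w-w\|^2\le\frac\Gamma n\sum_i\|w^i-w\|^2+2\|E_1+E_2\|^2.\tag{5}$$

By (4) and Lemma A.1, $\mathbb E\|w^i-w\|^2\le4\delta^2$ and $\mathbb E\|E_2\|^2\le4\Gamma\delta^2$.

For $E_1$ we use the leave-two-out argument of Feldman and Vondrák (2018) and Lei (2023). For $i\ne j$,

$$\mathbb E\langle g(z^i;\xi_i),g(z^j;\xi_j)\rangle=\mathbb E\langle g(z^i;\xi_i)-g(z^{ij};\xi_i),\ g(z^j;\xi_j)-g(z^{ij};\xi_j)\rangle,$$

because each added term vanishes after integrating over $\xi_i$ or $\xi_j$. Both $z^i$ and $z^{ij}$ are independent of $\xi_i$. Thus Lemma A.1 and (4) bound the second moment of each factor by $4\Gamma\delta^2$. Hence $\mathbb E\|E_1\|^2\le\Gamma/n+4\Gamma\delta^2$.

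Now (5) gives $\mathbb E\|\hat w-w\|^2\le C\Gamma b^2$. By (3), the generalization error is at most $Cb/\sqrt{\mu+\rho}+C\sqrt\rho$. Take $\rho=b/4$, or $\rho=0$ if $\mu>0$.

**Part (b).** Let $\xi$ be uniform on $[Q]$, where $Q$ will be large. Vectors are indexed by $s\in\{\pm1\}^Q$. Put $\chi_\xi(s)=s_\xi$ and $\nu=\max\{\mu,b/4\}$. With $x=(u,z)$, define

$$f(x,y;\xi)=\tfrac18\langle y,\sqrt\nu\,u+\chi_\xi\odot z\rangle-\tfrac\nu2\|y\|^2,\qquad\|u\|\le\tfrac12,\quad z\in\mathbb B_+,\quad\|y\|\le1.$$

This satisfies Assumption 1. The algorithm outputs $u=0$ and

$$z(s)=2^{-Q/2}\prod_{j\in\{\xi_1,\dots,\xi_n\}}\sqrt{1+\delta s_j/2}.$$

This is a tensor product of unit vectors. Replacing one sample changes at most two factors, each by at most $\delta/2$, so the algorithm is $\delta$-stable.

Under the probability measure $z(s)^2$, the signs $s_j$ are independent. The variable $\bar\chi=\frac1n\sum_i\chi_{\xi_i}$ has second moment at least $\delta^2/4+3/(4n)\ge b^2/8$. Its fourth moment is at most $C$ times the square of its second moment. The Paley–Zygmund inequality gives $\|z\,\mathbf 1_{|\bar\chi|\ge b/4}\|\ge c$.

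Let $(\hat u,\hat z,\hat y)$ be the saddle point of the empirical proximal problem, and let $t=\|(\hat u,\hat z-z)\|=\mathcal G_S/2$. Suppose $t<\sqrt\nu/16$. Then $\hat u$ is interior, so $\hat y=-16\hat u/\sqrt\nu$ is also interior. Hence $\sqrt\nu\,\hat u+\bar\chi\odot\hat z=8\nu\hat y$, and

$$\tfrac b4(c-t)\le\|\bar\chi\odot\hat z\|\le129\sqrt\nu\,t.$$

In every case, then, $t\ge c\min\{\sqrt\nu,b/\sqrt\nu\}\ge c\,\mathrm{gen}(\delta)$.

On the population side, $\Phi\ge0$. At the output we therefore have

$$\frac{\mathcal G^2}4\le\Phi\le\frac{(n/Q)^2+1/Q}{128\nu}.$$

This tends to $0$ as $Q\to\infty$, which proves (b). ∎

## Appendix C. Proof of Theorem 2

Notation in this appendix is independent of Appendices A and B.

### C.1 Parameters and Data

We choose absolute constants in the following order: a small $c_1$, a large $C_1$, then $c_2=c_1^2/4000$, a small $\eta$, and a small $c_0$. The constant in the hypothesis $\epsilon\Lambda^2\le c$ is chosen last. Set

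$$\ell=\lceil5\log_2(100n/\epsilon)\rceil,\qquad N=2^\ell,\qquad\gamma=\eta/(\ell+1).$$

Let $\sigma=2^{-K}$ be the smallest power of two with $\eta\gamma^2\sigma\ge2\epsilon/c_0$, and put

$$H=\frac1\sigma,\quad\nu=\max\{\mu,\sigma^2\},\quad\alpha=\sigma\sqrt\nu,\quad M=\frac{c_1^2}{\alpha^2},\quad\tau=\frac\alpha{1000n},\quad\zeta=2e^{-N\tau^2/2}.$$

Then $\epsilon\le\sigma\le C\epsilon\Lambda^2$ and $\zeta\le2e^{-n/\epsilon}$. Thus $\sigma$ and $nH\zeta$ can be made smaller than any fixed constant. We also have $K\le\ell$, $M\ge2$, $1/\tau\le N$, $\alpha\sqrt N\ge100$, and

$$MH=\frac{c_1^2}{\sigma^3\nu}\ge\frac{c\,m(\epsilon)}{\Lambda^{10}}.\tag{6}$$

On $\mathbb R^N$ we use $\langle u,u'\rangle_N=\operatorname{avg}_ju_ju'_j$ and its norm $\|\cdot\|_N$. The map $\operatorname{clip}$ projects each coordinate onto $[-1,1]$.

**The tree.** Let $\mathcal V$ be a rooted tree of depth $H$, and let $t(v)$ be the depth of $v$. The children of an internal node $v$ are the triples $(v,w,r)$ with

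$$w\in\{-1,0,1\}^N,\qquad r\in\tau\mathbb Z\cap[\alpha/16,1].$$

We also call such a triple a *step*. Each node has at most $e^{2N}$ children.

**Hidden means.** Let $\mathcal T$ be the set of $\theta\in[-1,1]^N$ with $\|\theta\|_N\le C_1\alpha$ and with $|\theta_j|\ge\alpha$ for at least half of the indices $j$.

Independently for each node, draw $\theta_v^0$ with i.i.d. coordinates of density proportional to $(1-\theta^2)^{M-1}$ on $[-1,1]$. This density is at most $\sqrt Me^{-M\theta^2/2}$. Hence each coordinate satisfies $\Pr(|\theta_j|<\alpha)\le2c_1$ and $\mathbb Ee^{M\theta_j^2/4}\le4$. For suitable $c_1$ and $C_1$,

$$\Pr(\theta_v^0\notin\mathcal T)\le2^N(2c_1)^{N/2}+4^Ne^{-NC_1^2c_1^2/4}\le e^{-12N}.\tag{7}$$

If $\theta_v^0\in\mathcal T$, put $\theta_v=\theta_v^0$. Otherwise call $v$ *void* and put $\theta_v=(\alpha,\dots,\alpha)$. In both cases $\theta_v\in\mathcal T$.

**One sample.** Given $\theta$, draw arrays $Z_v\in\{\pm1\}^N$ with all entries independent and $\mathbb EZ_v=\theta_v$. The sample *accepts* the root. It accepts $(v,w,r)$ if it accepts $v$ and

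$$|\langle w,Z_v\rangle_N-r|\le2\tau.$$

Let $A_v$ indicate acceptance of $v$. The observed sample is $\xi=(z_v)_v$, where $z_v=A_vZ_v$. This defines $\mathcal D_\theta$. The indicators $A_v$ are functions of $\xi$, and for given $v,w$ a sample accepts at most five values of $r$.

Put $p_v=\Pr(A_v=1\mid\theta)$, so that $\mathbb Ez_v=p_v\theta_v$. By Hoeffding's inequality, the child $v'=(v,w,r)$ satisfies

$$p_{v'}\ge(1-\zeta)p_v\ \text{ if }|r-\langle w,\theta_v\rangle_N|\le\tau,\qquad p_{v'}\le\zeta\ \text{ if }|r-\langle w,\theta_v\rangle_N|>3\tau.\tag{8}$$

The set of *correct leaves* is $\mathcal L=\{v:t(v)=H,\ p_v\ge1/2\}$.

### C.2 The Loss

Each node has a workspace. It holds an estimate of the hidden mean, converts that estimate into weights on strings $w$, and amplifies those weights.

The dyadic intervals $B\subseteq[N]$ form a binary tree with root $R_0=[N]$. Above $R_0$, attach a path $R_1,\dots,R_K$. We call all these vertices *registers*. Each register has an alphabet $\Omega_B$ and three weights:

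| Register | $\Omega_B$ | $\pi_B$ | $W_B$ | $U_B$ |
|---|---|---|---|---|
| interval $B$ | $\{-1,0,1\}^B$ | $\lvert B\rvert/N$ | $\gamma\sigma^2\pi_B$ | $\gamma\sigma^2\pi_B$ |
| $R_j$, $j\ge1$ | $\{-1,0,1\}^N$ | $1$ | $\gamma\sigma^22^j$ | $\gamma\sigma^24^j$ |

A parent has twice the weight $W$ of its child. Also,

$$W_B\le U_B,\qquad W_B^2/U_B=\gamma\sigma^2\pi_B,\qquad W_{R_K}=\gamma\sigma,\qquad\sum_BW_B\le3\eta\sigma.$$

A workspace is a point $k=(s,(u_B)_B)$ of $\mathcal K=[-1,1]^N\times\prod_B\mathbb B_+(\Omega_B)$. We give it the Euclidean norm

$$\|k\|^2=\sigma^2\|s\|_N^2+\sum_BU_B\|u_B\|^2,$$

which is at most $1/16$ on $\mathcal K$. The primal domain is

$$\mathcal X=\{x=(a_v,a_vk_v)_{v\in\mathcal V}:\ a\in\mathbb B_+(\mathcal V),\ k_v\in\mathcal K\}.$$

It is compact and convex, has nonempty interior, and has diameter at most $\sqrt2+1/2$.

Each register has a *value* $V_B\in[-1,1]^{\Omega_B}$ and a *proposal* $P_B\ge0$. Let $\mathbf e$ be the indicator vector of the all-zero string.

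- For an interval, $V_B(\omega)=|B|^{-1}\sum_{j\in B}\omega_js_j$.
- For a singleton, $P_B=(1,1,1)$. For an interval with halves $B',B''$, $P_B=(u_{B'}+\mathbf e)\otimes(u_{B''}+\mathbf e)$.
- For $j\ge1$, $V_{R_j}(\omega)=\operatorname{clip}(\langle\omega,z\rangle_N/\alpha)$ and $P_{R_j}=u_{R_{j-1}}$.

Define

$$\mathcal R(k;z)=\sum_BW_B\Big(\tfrac12\sum_\omega V_B(\omega)u_B(\omega)^2+\gamma\langle u_B,P_B\rangle\Big),$$

$$J(x;\xi)=\frac\sigma2\sum_v\big(t(v)+1-4H(1-A_v)\big)a_v^2+\sum_va_v^2\,\mathcal R(k_v;z_v)+\gamma^2\sigma\Big(a_{\rm root}+\sum_{v'=(v,w,r)}A_{v'}a_{v'}a_vu_{v,R_K}(w)\Big).$$

Finally, let $\mathcal Y=\{(y_v)_v:\|y\|^2:=\sum_v\|y_v\|_N^2\le1\}$, and set

$$f(x,y;\xi)=-c_0J(x;\xi)+\sqrt{c_0\nu}\,\sigma\sum_va_v\langle y_v,s_v-z_v/\alpha\rangle_N-\frac\nu2\|y\|^2.\tag{9}$$

The function $f$ does not depend on $\theta$.

**Lemma C.1.** For small $c_0$, the loss (9) satisfies Assumption 1. Under $\mathcal D_\theta$ we have $\Phi=c_0\Phi_0$, where

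$$\Phi_0(x)=-\mathbb EJ(x;\xi)+\frac{\sigma^2}2\sum_va_v^2\|s_v-g_v\|_N^2,\qquad g_v=p_v\theta_v/\alpha.$$

*Proof.* Each bracket in $\mathcal R$ has absolute value at most $1$. Its first two derivatives are bounded by $C$ when the register vectors carry their usual norms and $s|_B$ carries the root-mean-square norm.

We have $W_B\le U_B$, parent weights are twice child weights, and $\sum_{B\ni j}W_B/|B|=\eta\sigma^2/N$, where the sum is over intervals. So the Hessian of $\mathcal R$ is bounded by $C$ in the workspace norm. Since $\sum_BW_B\le3\eta\sigma$, we get $|\mathcal R|\le3\eta\sigma$, and Cauchy–Schwarz gives $\|\nabla\mathcal R\|\le C$.

The function $(a,ak)\mapsto a^2\mathcal R(k)$ has gradient $a\,(2\mathcal R-\langle\nabla\mathcal R,k\rangle,\nabla\mathcal R)$. For $a>0$, its Hessian depends only on $k$ and is bounded by $C$. Its gradient therefore has norm at most $Ca$ and is $C$-Lipschitz, including at $a=0$. Different nodes occupy orthogonal blocks, so the sum over nodes has a $C$-bounded, $C$-Lipschitz gradient.

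The first sum in $J$ is a quadratic form with Hessian at most $6$ in norm. The last sum is a quadratic form in $x$ of bounded norm, because at most five values of $r$ are accepted for each $(v,w)$. The coupling in (9) is bilinear in $(x,y)$, with norm at most $\sqrt{c_0\nu}\,(1+\sigma/\alpha)\le2\sqrt{c_0}$. Since $\mu\le\nu\le1/2$, Assumption 1 follows for small $c_0$.

The unconstrained population maximizer in $y$ has norm at most $\sqrt{c_0/\nu}\,\sigma(1+C_1)\le1$. Substituting it gives the formula. ∎

### C.3 Stationary Points Lie on Correct Leaves

The next lemma says that a stationary vector in $\mathbb B_+$ cannot ignore a proposal of higher value.

**Lemma C.2.** Let $u\in\mathbb B_+(\Omega)$ and $h\ge0$, and suppose $V\odot u+h+e\in N_{\mathbb B_+}(u)$. There is $\lambda\ge0$, with $\|u\|=1$ if $\lambda>0$, such that

$$\|(V-\lambda)\odot u\|\le\|h\|+\|e\|,\qquad\|h\,\mathbf 1_{V\ge\lambda}\|\le\|e\|.\tag{10}$$

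In particular, if $t\ge0$ and $\|h\,\mathbf 1_{V\ge t}\|>\|e\|$, then $\lambda>t$ and $\|u\,\mathbf 1_{V\ge t-4\|h\|}\|\ge1/2$.

*Proof.* A normal vector has the form $\lambda u-n'$, where $\lambda$ is as stated and $n'\ge0$ vanishes on the support of $u$. On that support, $(\lambda-V)\odot u=h+e$. On $\{V\ge\lambda\}$ we have $0\le h\le-e$. This gives (10).

Under the last hypothesis, (10) forces $\lambda>t\ge0$, so $\|u\|=1$. Since $\|e\|<\|h\|$, the first inequality in (10) shows that $u$ has norm at most $1/2$ on $\{V<t-4\|h\|\}$. ∎

**Lemma C.3.** If $\operatorname{dist}(-\nabla\Phi_0(x),N_{\mathcal X}(x))\le\eta\gamma^2\sigma$, then $\sum_{v\in\mathcal L}a_v^2\ge0.96$.

*Proof.* Fix a representation $x=(a_v,a_vk_v)_v$. Choose $E$ with $\|E\|\le\eta\gamma^2\sigma$ and $-\nabla\Phi_0(x)+E\in N_{\mathcal X}(x)$. Below, $V_{R_j}$ for $j\ge1$ denotes the expected value of that register.

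**Step 1: varying $a$.** With the workspaces fixed, $a\mapsto x$ is linear with norm at most $2$. The gradient of $-\Phi_0/\sigma$ in $a$ has the form $V\odot a+h$. Here $h\ge0$, $\|h\|\le(1+2\sqrt5)\gamma^2\le6\gamma^2$, and

$$|V_v-t(v)-1+4H(1-p_v)|\le6\eta+\sigma(1+C_1)^2\le0.1,$$

$$h_{\rm root}\ge\gamma^2,\qquad h_{v'}\ge\gamma^2p_{v'}a_vu_{v,R_K}(w)\quad\text{for }v'=(v,w,r).$$

Lemma C.2 applies with $\|e\|\le2\eta\gamma^2$. The root coordinate forces $\lambda>0.9$, so $\|a\|=1$. Consequently,

$$\|(V-\lambda)\odot a\|\le7\gamma^2,\qquad\|h\,\mathbf 1_{V\ge\lambda}\|\le2\eta\gamma^2.\tag{11}$$

**Step 2: varying a workspace.** Fix $v$ with $a_v>0$, and drop the subscript $v$ from its workspace and from $g_v$. Varying $s$, and then each $u_B$, gives

$$g-s+\iota+e_s\in N_{[-1,1]^N}(s),\qquad V_B\odot u_B+h_B+e_B\in N_{\mathbb B_+}(u_B).\tag{12}$$

The vector $\iota$ comes from $\mathcal R$ and satisfies $|\iota_j|\le\gamma(\ell+1)/2=\eta/2$. The vector $h_B$ is $\gamma P_B$ plus a nonnegative term. For $B\ne R_K$, that term comes from the parent register and has norm at most $4\gamma$. For $B=R_K$, it comes from the children of $v$ and has norm at most $\gamma\sqrt5\,\|a_{{\rm ch}(v)}\|/a_v$.

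The errors in (12) are rescaled blocks of $E$. The block for $s$ has squared norm $a_v^2\sigma^2\|e_s\|_N^2$, and the block for $B$ has squared norm $a_v^2(W_B^2/U_B)\|e_B\|^2$. Thus

$$\mathcal E_v:=\|e_s\|_N^2+\sum_B\pi_B\|e_B\|^2\qquad\text{satisfies}\qquad\sum_va_v^2\mathcal E_v\le\eta^2\gamma^3.$$

Call $v$ *active* if $a_v>0$ and

$$|V_v-\lambda|\le0.1,\qquad\mathcal E_v\le\eta^2\gamma^2,\qquad\|a_{{\rm ch}(v)}\|\le10a_v.$$

Under the weights $a_v^2$, each condition fails on mass at most $0.01$. This follows from (11), from Markov's inequality, and from $\sum_v\|a_{{\rm ch}(v)}\|^2\le1$, respectively. An active node has $V_v\ge0.8$, hence $p_v\ge1/2$. It also has $\|h_B\|\le25\gamma$ for every register. It remains to show that active internal nodes have mass at most $0.01$.

**Step 3: an active node produces good strings.** Let $v$ be active and put $\bar s=\operatorname{clip}(g)$. Since $\theta_v\in\mathcal T$ and $p_v\ge1/2$, we have $\operatorname{avg}|\bar s_j|\ge1/4$. By (12), $s=\operatorname{clip}(g+\iota+e_s)$, so $\|s-\bar s\|_N\le\eta$.

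For each interval $B$, let

$$q_B=\max\{t:\|(u_B+\mathbf e)\mathbf 1_{V_B\ge t}\|\ge1/2\}\in[0,1].$$

Put $t_B=|s_j|$ if $B=\{j\}$, and $t_B=(q_{B'}+q_{B''})/2$ otherwise. The definition of the proposals gives $\|P_B\mathbf 1_{V_B\ge t_B}\|\ge1/4$.

If $\|e_B\|<\gamma/4$, Lemma C.2 yields $q_B\ge t_B-100\gamma$. The remaining intervals have total $\pi$-weight at most $16\eta^2$, and they satisfy $q_B\ge t_B-1$. Summing over intervals telescopes:

$$q_{[N]}-\operatorname{avg}|s_j|=\sum_B\pi_B(q_B-t_B)\ge-101\eta.$$

In particular $q_{[N]}>0$, so the all-zero string does not contribute at this threshold. Hence $u_{R_0}$ has norm at least $1/2$ on the strings $w$ with

$$\langle w,\bar s\rangle_N\ge\operatorname{avg}|\bar s_j|-103\eta.$$

For such $w$, the numbers $\Delta_j=|\bar s_j|-w_j\bar s_j$ lie in $[0,2]$ and have average at most $103\eta$. By Cauchy–Schwarz,

$$\langle w,g\rangle_N=\operatorname{avg}|g_j|-\operatorname{avg}\big(\Delta_j\max\{1,|g_j|\}\big)\ge\tfrac14-\sqrt{206\eta}\,(1+C_1)\ge0.24.$$

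**Step 4: amplification.** The registers $R_1,\dots,R_K$ share an expected value $\phi$. It satisfies

$$\big|\phi(w)-p_v\operatorname{clip}(\langle w,\theta_v\rangle_N/\alpha)\big|\le\frac1{\alpha\sqrt N}\le0.01.$$

By Step 3, $u_{R_0}$ has norm at least $1/2$ on $\{\phi\ge0.23\}$. We have $\|e_{R_j}\|\le\eta\gamma<\gamma/2$. By Lemma C.2 and induction, $u_{R_j}$ has norm at least $1/2$ on $\{\phi\ge0.23-100\gamma j\}$. Since $100\gamma K\le100\eta\le0.03$, the vector $u_{R_K}$ has norm at least $1/2$ on

$$\{w:\langle w,\theta_v\rangle_N\ge\alpha/8\}.$$

**Step 5: internal nodes cannot hold the mass.** Suppose $v$ is active and internal. For each $w$ in the last set, round $\langle w,\theta_v\rangle_N$ down to $r\in\tau\mathbb Z$. Then $v'=(v,w,r)$ is a child of $v$. By (8),

$$p_{v'}\ge0.4,\qquad V_{v'}\ge V_v+0.8-4H\zeta\ge\lambda.$$

The second inequality in (11) now gives

$$\gamma^4\cdot0.16\cdot\tfrac14\sum_{v\text{ active, internal}}a_v^2\le4\eta^2\gamma^4.$$

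The sum is at most $100\eta^2\le0.01$. ∎

### C.4 Correct Leaves Identify Many Samples

A step $(v,w,r)$ *flags* a sample if that sample accepts $v$ and $|\langle w,z_v\rangle_N-r|>4\tau$. A leaf flags a sample if one of its steps does. A flagged sample rejects the next node, so different steps of a path flag disjoint sets of samples.

By (8), every step of a correct leaf has $|r-\langle w,\theta_v\rangle_N|\le3\tau$. Therefore, given $\theta$,

$$\text{a fixed correct leaf flags a fresh sample with probability at most }H\zeta.\tag{13}$$

**Lemma C.4.** Draw $\theta$ as above and $S\sim\mathcal D_\theta^n$. Let $\hat v$ be a node computed from $S$ and independent randomness. With probability at least $0.9$, either $\hat v\notin\mathcal L$ or $\hat v$ flags at least $c_2MH/2$ members of $S$.

*Proof.* Let $I_v\subseteq[n]$ index the samples that accept $v$. Acceptance is determined by observed entries at ancestors. So the likelihood of $S$ is the product, over nodes $v$ and indices $i\in I_v$, of the likelihoods of $z_{i,v}$ under $\theta_v$.

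Condition on $S$ and on the set of void nodes. At a non-void node, $\theta_v$ then has law $Q_v(\cdot\mid\mathcal T)$. Here $Q_v$ is a product of rescaled Beta laws with mean

$$\hat\theta_v=\frac{\sum_{i\in I_v}z_{i,v}}{|I_v|+2M}.\tag{14}$$

Call a step $(v,w,r)$ *exceptional* if any of the following holds:

1. $v$ is void.
2. $v$ is not void and $Q_v(\mathcal T)<1/2$.
3. Some $I\subseteq[n]$ with $|I|\le c_2M$ has $\sum_{i\in I}\langle w,Z_{i,v}-\theta_v\rangle_N\ge M\alpha/10$.

Fix a step and condition on all variables at proper ancestors of $v$. These determine $I_v$. Event 1 has probability at most $e^{-12N}$ by (7).

For event 2, couple with the experiment in which the data at $v$ are always drawn from $\theta_v^0$. The two experiments agree when $v$ is not void. In the coupled experiment, $\mathbb EQ_v(\mathcal T^c)=\Pr(\theta_v^0\notin\mathcal T)$. Markov's inequality bounds the probability of event 2 by $2e^{-12N}$.

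For event 3, Hoeffding's inequality and a union bound give

$$2^n\exp\Big(-\frac{N(M\alpha/10)^2}{2c_2M}\Big)\le2^Ne^{-20N}.$$

Thus a step is exceptional with conditional probability at most $e^{-10N}$. There are at most $e^{2NH}$ leaves. The probability that some leaf has at least $H/2$ exceptional steps is therefore at most

$$e^{2NH}\,2^H\,e^{-5NH}\le e^{-2NH}.$$

Next, condition on $S$, the void nodes and $\hat v$. Consider a step of $\hat v$ at which events 1 and 2 fail. There, the posterior is at most $2Q_v$. By Hoeffding's inequality,

$$|\langle w,\theta_v-\hat\theta_v\rangle_N|\le\tau\tag{15}$$

fails with probability at most $2\zeta$. Outside an event of probability $e^{-2NH}+2H\zeta\le0.1$, a correct leaf $\hat v$ thus has at least $H/2$ non-exceptional steps, all satisfying (15).

At such a step, $|r-\langle w,\hat\theta_v\rangle_N|\le4\tau$. By (14),

$$\sum_{i\in I_v}\big(\langle w,z_{i,v}\rangle_N-r\big)\ge2Mr-4(n+2M)\tau.$$

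Let $I$ be the set flagged by this step. Each unflagged term is at most $4\tau$. In each flagged term, replacing $r$ by $\langle w,\theta_v\rangle_N$ costs at most $3\tau$. Hence

$$\sum_{i\in I}\langle w,Z_{i,v}-\theta_v\rangle_N\ge\frac{M\alpha}8-8(n+M)\tau\ge\frac{M\alpha}{10}.$$

Event 3 fails, so $|I|>c_2M$. The flagged sets of different steps are disjoint, which proves the lemma. ∎

### C.5 Completing the Proof

**Part (a).** Draw $\theta$ as above. With probability at least $1/2$, we have $\mathcal G(\mathcal A(S))\le2\epsilon$. On that event the proximal point $\hat x$ lies within $\epsilon$ of the output, and

$$\operatorname{dist}(-\nabla\Phi_0(\hat x),N_{\mathcal X}(\hat x))\le2\epsilon/c_0\le\eta\gamma^2\sigma.$$

Let $a(S)$ be the $a$-component of the output. Lemma C.3 gives $\sum_{v\in\mathcal L}a_v(S)^2\ge0.8$ on this event.

Choose $\hat v=v$ with probability $a_v(S)^2$, assigning any leftover probability to the root. Then $\Pr(\hat v\in\mathcal L)\ge0.4$. Let $\chi_i(v)$ indicate that $v$ is a correct leaf that flags $\xi_i$. Lemma C.4 gives

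$$\frac1n\sum_i\mathbb E\sum_v\chi_i(v)\,a_v(S)^2\ge\frac{0.15\,c_2MH}n.$$

Given $\theta$, the sample $\xi_i$ is independent of $a(S^{(i)})$. By (13),

$$\mathbb E\sum_v\chi_i(v)\,a_v(S^{(i)})^2\le H\zeta.$$

Finally, $a_v(S)^2\le2a_v(S^{(i)})^2+2(a_v(S)-a_v(S^{(i)}))^2$. Combining these bounds,

$$\frac{0.15\,c_2MH}n\le2H\zeta+2\delta^2.$$

Since $nH\zeta$ is negligible, (6) proves (a).

**Part (b).** If $\delta^2\ge m(\epsilon)/n$, there is nothing to prove. Otherwise, $n\ge\bar\kappa^2\epsilon^{-5}$ gives $b\le2\epsilon/\sqrt{\bar\kappa}$, so $\mathrm{gen}(\delta)\le2\epsilon$. By Theorem 1(a), the population error is at most $C\epsilon$. Apply (a) with accuracy $C\epsilon$, noting that $m(C\epsilon)\ge C^{-5}m(\epsilon)$. The instance built for $C\epsilon$ serves both parts. ∎

**Remark C.5 (Minimization).** Take $\mu=1/2$, and replace the last two terms of (9) by

$$\frac{c_0\sigma^2}2\sum_va_v^2\big(\|s_v\|_N^2-2\langle s_v,z_v\rangle_N/\alpha\big).$$

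This is a quadratic form in $x$ of norm $O(c_0)$, and $y$ no longer appears. The only change to $\Phi_0$ is that the terms $\frac{\sigma^2}2a_v^2\|g_v\|_N^2$ disappear. The bound on $V_v$ in Step 1 still holds, so the proof applies to smooth minimization.

## Appendix D. Proof of Theorem 3

It suffices to find, from $O(m(\epsilon))$ i.i.d. samples, a point with $\mathbb E\,\mathcal G\le C\epsilon$ when $\epsilon\le1/2$. We then rescale $\epsilon$. Part (a) applies this to the empirical distribution, and part (b) to $\mathcal D$. In both cases a given entry of $S$ is read with probability at most $T/n$, and $\operatorname{diam}\mathcal X\le2$. Hence $\delta^2\le4T/n$.

Use the notation of Appendix A with $\rho=\epsilon^2$, so that $\Gamma\le10\bar\kappa$. Put

$$\eta=\frac1{3\Gamma},\qquad a=\frac{\epsilon^2}{96\Gamma},\qquad\beta=\frac\epsilon{400\Gamma},\qquad T_0=\Big\lceil\frac1{\beta\epsilon^2}\Big\rceil.$$

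Let $\beta_t=0$ for $t<T_0$ and $\beta_t=\beta$ afterwards. Start from any $w_0\in\mathcal W$ and $z_0\in\mathcal X$, with $v_0=\mathcal M(w_0;\xi_0)$. Writing $x_t$ for the first component of $w_t$, iterate

$$\begin{aligned}w_{t+1}&=\operatorname{proj}_{\mathcal W}\big(w_t-\eta(v_t-(2z_t,0))\big),\\ z_{t+1}&=z_t+\beta_t(x_{t+1}-z_t),\\ v_{t+1}&=\mathcal M(w_{t+1};\xi_{t+1})+(1-a)\big(v_t-\mathcal M(w_t;\xi_{t+1})\big).\end{aligned}$$

Output $z_t$ for a uniformly random $t\in\{T_0,\dots,2T_0-1\}$. This uses $O(\Gamma\epsilon^{-3})$ samples.

**Step 1: a contraction.** Let $e_t=v_t-\mathcal M(w_t)$, $\Delta_t=w_{t+1}-w_t$, $s_t=z_{t+1}-z_t$ and $D_t=D(w_{t+1},w_t)$. Write $\mathbb E_t$ for expectation over $\xi_{t+1}$. Lemma A.1 gives

$$\mathbb E_t\|e_{t+1}\|^2\le(1-a)\|e_t\|^2+2\Gamma D_t+2a^2\Gamma.$$

Put $b_t=ae_t+(2s_t,0)$. Nonexpansiveness of the projection, together with $\|\Delta_t\|^2\le D_t$, gives

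$$\begin{aligned}\mathbb E_t\|\Delta_{t+1}\|^2&\le\|\Delta_t\|^2-2\eta D_t+2\eta\|b_t\|\|\Delta_t\|+3\eta^2\big(\Gamma D_t+a^2\Gamma+\|b_t\|^2\big)\\&\le\|\Delta_t\|^2-\tfrac\eta2D_t+3\eta\|b_t\|^2+\eta a^2.\end{aligned}$$

Define $\Psi_t=\mathbb E\|e_t\|^2+24\Gamma^2\,\mathbb E\|\Delta_t\|^2$. Adding the two bounds and using $a\le1/(96\Gamma)$,

$$\Psi_{t+1}\le(1-a/2)\Psi_t+10a^2\Gamma+192\Gamma\,\mathbb E\|s_t\|^2.\tag{16}$$

We have $\Psi_0\le C\Gamma^2\le C\epsilon^{-4}$ and $aT_0\ge4/\epsilon$. Since $s_t=0$ for $t<T_0$, it follows that $\Psi_{T_0}\le C\epsilon^2$.

From now on, sums run over $T_0\le t<2T_0$. Let $Y=\sum_t\mathbb E\|x_{t+1}-z_t\|^2$. Summing (16), and using $384\Gamma\beta^2/a\le1/4$, gives

$$\sum_t\Psi_t\le CT_0\epsilon^2+Y/4.\tag{17}$$

**Step 2: tracking the proximal point.** The projection step implies

$$\mathcal M(w_{t+1})-\mathcal M(w_t)-e_t-\Delta_t/\eta\ \in\ \mathcal M(w_{t+1})-(2z_t,0)+N_{\mathcal W}(w_{t+1}).$$

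By Lemma A.1, $\mathcal M$ is $1$-strongly monotone and $\Gamma$-Lipschitz. Hence $\|w_{t+1}-w(z_t)\|\le\|e_t\|+4\Gamma\|\Delta_t\|$, and

$$\mathbb E\|x_{t+1}-x(z_t)\|^2\le2\Psi_t.\tag{18}$$

**Step 3: descent.** Let $\phi=\tilde\Phi^{1/2}$. Its gradient $2(z-x(z))$ is $6$-Lipschitz by (4). Its oscillation on $\mathcal X$ is at most $2$, because $\tilde\Phi$ is $1$-Lipschitz. For $t\ge T_0$, smoothness and $\beta\le1/6$ give

$$\phi(z_{t+1})\le\phi(z_t)-\beta\|x(z_t)-z_t\|^2-\tfrac\beta2\|x_{t+1}-z_t\|^2+\beta\|x_{t+1}-x(z_t)\|^2.$$

Sum this inequality and insert (17) and (18). The terms in $Y$ cancel, leaving

$$\frac1{T_0}\sum_t\mathbb E\|x(z_t)-z_t\|^2\le\frac2{\beta T_0}+C\epsilon^2\le C\epsilon^2.$$

Together with (3), this gives $\mathbb E\,\mathcal G\le C\epsilon$ at the output. ∎

## Appendix E. Proof of Corollary 4

Let $\psi(\epsilon)=\bar\kappa^2\epsilon^{-5}=\min\{\kappa^2\epsilon^{-5},\epsilon^{-9}\}$. Then $\psi(r_n)=n$, and $\psi(\lambda r_n)\ge\lambda^{-5}n$ for $0<\lambda\le1$.

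**Part (a).** Apply Theorem 3(a) with $\epsilon=r_n$. Then $b^2\le Cm(\epsilon)/n=C\epsilon^2/\bar\kappa$, so $\mathrm{gen}(\delta)\le C\epsilon$.

**Part (b).** Put $\epsilon=c'r_n/\log^2n$ for a small constant $c'$. For large $n$, we have $\Lambda\le2\log n$ and Theorem 2 applies. Take its instance.

Suppose that $\mathbb E\,\mathcal G_S+\mathrm{gen}(\delta)\le\epsilon/C$ for every $\mathcal D$, where $C\ge1$ is the constant of Theorem 1(a). Then $\delta\le\epsilon/\sqrt{\bar\kappa}\le1$, and the population error is at most $\epsilon$. Theorem 2(a) gives

$$\frac{\epsilon^2}{\bar\kappa}\ge\delta^2\ge\frac{c\,m(\epsilon)}{n\Lambda^{10}},$$

that is, $c\,\psi(\epsilon)\le n\Lambda^{10}$. But $\psi(\epsilon)\ge(c')^{-5}n\log^{10}n$, which is a contradiction for small $c'$. ∎
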